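# Fundamental Limits of Interference Management for Over-the-Air Aggregation in Multi-Cell Networks with Many Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—When neighboring cells train different models over a shared channel, inter-cell interference distorts their aggregated gradients. The resulting trade-off has been optimized for particular transceivers, but its limit over all codes is unknown. We study this limit as the number $K$ of devices per cell grows, allowing perfect global channel knowledge, nonlinear encoders and arbitrary blocklength. We first prove a sharp threshold. If the gradients of all cells fit side by side in the transmit space of one device, the normalized aggregation errors can be driven to zero. Under any fixed overload, some cell has an error floor that does not depend on $K$. This holds however weak the interference is, and even if the base stations pool any fixed number of antennas. For single-antenna cells at the critical load, we show that the Pareto boundary of bounded distortions converges to one point, attained by uncoded time division. For exact sums, we determine the many-device capacity region to within one bit in total, with a gap that vanishes at high signal-to-noise ratio. The converses rest on a dimension-free structure lemma for sums of independent random vectors.

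## I. Introduction

Over-the-air computation (AirComp) lets a base station (BS) read a sum directly from superposed transmissions [1]. This suits federated learning (FL), where the server needs only the sum of the local gradients [2]. With several cells, each BS also hears the devices of the other cells. Cao *et al.* [3] optimized the resulting errors by cooperative power control. Wang, Zhou, Shi and Zhuang [4] gave each cell its own FL task. They showed that transmission errors enter the convergence bound as an *error-induced gap*, and studied the Pareto boundary of the gaps reachable by power control.

Coding can do much more than power control. Lattice codes compute sums exactly [5]. Interference alignment gives every user of an interference channel half a degree of freedom (DoF), over varying [6] and constant [7] channels. Lan *et al.* [8] aligned two multi-antenna AirComp cells, giving each half of the signal space for any number of devices. Sempéré *et al.* [9] obtained $M/2$ computation DoF for $M$ cells over varying channels, against one DoF for time division. Dong *et al.* [10] found the exact DoF when two receivers want the same sum from two transmitters. The gains over time division in these works are obtained for a fixed set of transmitters at high signal-to-noise ratio (SNR).

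### A. Motivations

AirComp is intended for many devices at a given SNR. We ask whether, in that regime, the trade-off found in [4] belongs to the network or only to the transceiver.

Standard converses do not answer this. Revealing all but one device per cell leaves an interference channel in which weak cross links cost almost nothing. The DoF collapse of Davoodi and Jafar [11] requires imperfect channel knowledge, and finitely many channel states cause no DoF collapse [12], [13]. We know of no converse that captures the cost of having many interferers whose channels are perfectly known.

### B. Challenges and Contributions

There are three difficulties. First, aggregate interference need not resemble Gaussian noise. It may lie on a lattice and be removable. Second, the blocklength may far exceed $K$, so limit theorems in fixed dimension do not apply. Third, the code is chosen after the channels are known, so all estimates must be uniform over codes. Our contributions are as follows.

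- We find the exact load above which an error floor is unavoidable (Theorem 1). It is set by the device antennas. Additional receive antennas, BS cooperation and coding over a fixed number of fading blocks do not move it.
- At the critical load, we determine the limiting Pareto boundary over all codes for single-antenna cells (Theorem 2).
- For exact sums, we show that the many-device sum capacity of $M$ cells is essentially $\log \mathrm{SNR}$ for every $M$ (Theorem 3).
- We prove that a sum of $G$ independent vectors absorbs Gaussian noise of some covariance $N$, while an average summand carries bounded information per dimension at noise level $N/G$ (Lemma 2). The bound depends on neither $G$ nor the dimension.

Lemma 2 is in the spirit of Hochman's inverse theorem [14], whose parameters depend on the dimension. Its proof uses orthogonal projections of the score, an idea from entropic central limit theorems [15], [16]. The geometric scales in Appendix B are related to the self-similar inputs of [17].

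### C. Organization and Notations

Section II gives the model and Section III the results. Section IV develops the converse tools, and Section V concludes. The theorems are proved in the appendices.

Logarithms are natural, $\mathsf h$ is differential entropy, and $\preceq$ is the semidefinite order. Matrix norms are operator norms. The letter $z$, with or without indices, denotes independent standard Gaussian noise. "With high probability" (w.h.p.) refers to the channel states as $K\to\infty$. We write

$$\mathcal A=\Big\{\tau\in[0,1]^M:\sum_m\tau_m\le1\Big\},\qquad \mathsf c(\tau,\gamma)=\tau\log\Big(1+\frac\gamma\tau\Big),\qquad \mathsf c(0,\gamma)=0 .$$

## II. System Model

### A. Learning Model

There are $M\ge2$ cells, and cell $m$ has a set $\mathcal K_m$ of $K$ devices. Device $k\in\mathcal K_m$ holds a normalized gradient $s_k\in\mathbb R^{D_m}$. As in [4], the normalized gradients are independent, and we take them to be standard Gaussian. BS $m$ forms an estimate $\hat t_m$ of $t_m=\sum_{k\in\mathcal K_m}s_k$. Its distortion and normalized error are

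$$E_m=\frac{\mathbb E\|\hat t_m-t_m\|^2}{D_m},\qquad \nu_m=\frac{E_m}{K}.$$

The uplink error-induced gap of [4] equals $E_m/K^2$ times the learning rate and the smoothness constant. Bounded distortion therefore gives a gap of order $K^{-2}$. A floor on $\nu_m$ gives order $K^{-1}$, which is also the order obtained by not transmitting at all.

### B. Communication Model

Each device has $N_t$ antennas and each BS has $N_r\ge N_t$. A round consists of $n$ complex channel uses, divided into $L$ fading blocks. The *state* $h_k\in\mathbb C^{MN_rN_tL}\cong\mathbb R^p$ lists all channel coefficients of device $k$.

In real coordinates, device $k$ sends $x_k\in\mathbb R^d$, where $d=2nN_t$. The BSs together receive

$$y=\sum_kH(h_k)x_k+z\in\mathbb R^{d'},\qquad d'=2nMN_r .$$

The matrix $H(h)$ is real-linear in $h$, and $\|H(h)\|\le\|h\|$. The rows belonging to BS $m$ are denoted by $y_m$ and $H_m(h)$.

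A *code* consists of decoders and of arbitrary, possibly privately randomized, encoders $s_k\mapsto x_k$ with $\mathbb E\|x_k\|^2\le dP$. All of these may depend on all channel states. Expectations and information quantities are computed with the states fixed. In converses we take the decoders to be conditional means, so that $0<\nu_m\le1$.

The *load* of cell $m$ is $\rho_m=D_m/d$. Throughout, $M,N_t,N_r$ and $L$ are fixed, while $n$ is unrestricted.

## III. Gap Analysis and Main Results

### A. Threshold for the Error Floor

**Assumption 1.** The states are independent. Those of cell $m$ have a common density $f_m$ with finite second moment.

This covers Rayleigh and Rician fading with arbitrary bounded path gains.

**Theorem 1.** Let Assumption 1 hold.

(a) Suppose that $\sum_m\rho_m\le1$ and that $2N_t$ divides every $D_m$. At any fixed $P>0$, uncoded time division without BS cooperation gives $\max_m\nu_m\to0$ in probability.

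(b) For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,M,N_t,N_r,L$ and the densities, for which the following holds w.h.p. For all $P$, $n$, $(D_m)$ and every code, even one whose decoders see all of $y$, some $\tau\in\mathcal A$ satisfies

$$(\rho_m-\tau_m-\varepsilon)\log\frac1{\nu_m}\le C\big(\rho_m+\log(2+P)\big),\qquad\forall m. \tag{1}$$

In particular, with a constant $C'$ of the same kind,

$$\sum_m\rho_m\ge1+2M\varepsilon\quad\Longrightarrow\quad\max_m\nu_m\ge(2+P)^{-C'}. \tag{2}$$

*Proof:* See Appendix A. ∎

By (1), every code implicitly assigns each cell a share $\tau_m$ of the transmit space. A cell whose load exceeds its share by a fixed margin has a floor.

**Remark 1.** The system of [4] sends one real coordinate per complex channel use in each cell, so its total load is $M/2$. For $M\ge3$, no uplink code at that bandwidth makes all gaps $o(1/K)$. Likewise, the guarantee of [8], half of the signal space per cell for any number of devices, cannot extend to three cells.

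### B. Pareto Boundary at the Critical Load

The next two results concern the single-antenna, single-block uplink of [4]. Let $h^{(l)}$ be the coefficient of a state $h\in\mathbb C^M$ towards BS $l$.

**Assumption 2.** Assumption 1 holds, $N_t=N_r=L=1$, and BS $m$ decodes from $y_m$ alone. The density $f_m$ is continuous and positive on an open set $\mathcal O_m$ and is zero elsewhere. Moreover,

$$\gamma_m:=P\inf_{h\in\mathcal O_m}|h^{(m)}|^2>0 .$$

An example is Rician fading with an admission threshold on the direct gain. The set $\mathcal O_m$ may also confine the cross gains to arbitrarily small values.

**Theorem 2.** Let Assumption 2 hold. Fix $P$ and positive loads with $\sum_m\rho_m=1$. When the $D_m$ are even, uncoded time division attains $E_m=\rho_m/\gamma_m$ for all $m$. Conversely, for all $\bar E,\varepsilon>0$, w.h.p. every code of any blocklength with $\max_lE_l\le\bar E$ satisfies

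$$E_m\ge\frac{\rho_m}{\gamma_m}-\varepsilon,\qquad\forall m .$$

*Proof:* See Appendices B and C. ∎

At scale $K^{-2}$, the limiting uplink gap region is thus an orthant, and no trade-off among the cells remains. This covers the two-cell load of [4].

### C. Capacity Region for Exact Sums

Suppose instead that the data of cell $m$ are independent and uniform on a finite abelian group $\mathbb G_m$, and that BS $m$ wants their sum. Its rate is $R_m=n^{-1}\log|\mathbb G_m|$. Let $\mathcal C_K$ be the closure of the set of rate tuples achievable, over all choices of groups, with vanishing error probability as $n\to\infty$. The blocklength therefore tends to infinity before $K$ does.

**Theorem 3.** Let Assumption 2 hold and fix $P,\varepsilon>0$. Then, w.h.p.,

$$\bigcup_{\tau\in\mathcal A}\Big\{R:\ R_m\le\tau_m\log^+\frac{\gamma_m}{\tau_m}\ \ \forall m\Big\}\subseteq\mathcal C_K\subseteq\bigcup_{\tau\in\mathcal A}\Big\{R:\ R_m\le\mathsf c(\tau_m,\gamma_m)+\varepsilon\ \ \forall m\Big\}.$$

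*Proof:* See Appendices B and C. ∎

Apart from $\varepsilon$, the two bounds on $R_m$ differ by at most $\tau_m\min\{\log2,\tau_m/\gamma_m\}$. The limiting sum capacity lies between $\log^+\sum_m\gamma_m$ and $\log(1+\sum_m\gamma_m)$.

## IV. Multi-Cell Converse Framework

The plan is to assign an effective noise covariance to each BS, and then to convert these covariances into shares $\tau_m$.

### A. Preliminaries

All random vectors have finite second moments. For $x\in\mathbb R^a$, side information $W$ and a precision matrix $\Lambda\succeq0$, put

$$\iota(x;\Lambda\mid W)=I(x;\Lambda^{1/2}x+z\mid W).$$

By sufficiency, observing $Bx+z$ is equivalent to observing $x$ with precision $B^{\mathsf T}B$. The precisions of observations with independent noises add. We use four elementary facts.

**(F1)** The function $\iota$ is monotone and subadditive in $\Lambda$. It is at most $\frac a2\log\big(1+\|\Lambda\|\operatorname{tr}\operatorname{Cov}(x)/a\big)$.

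**(F2)** Let $\Lambda\succ0$, $\Delta\succeq0$ and $\Sigma=\mathbb E\operatorname{Cov}(x\mid\Lambda^{1/2}x+z)$. Then $\Sigma\preceq\Lambda^{-1}$ and $\Sigma\preceq\operatorname{Cov}(x)$. The chain rule and the Gaussian entropy bound give

$$\iota(x;\Lambda+\Delta)-\iota(x;\Lambda)\le\tfrac12\log\det(\mathbf I+\Delta^{1/2}\Sigma\Delta^{1/2})\le\tfrac12\log\frac{\det(\Lambda+\Delta)}{\det\Lambda}.$$

**(F3)** Let $\Lambda,\Lambda'\succ0$, and let $x,x'$ be arbitrarily dependent. Adding or subtracting their noisy observations gives

$$\iota\big(x\pm x';(\Lambda^{-1}+\Lambda'^{-1})^{-1}\mid W\big)\le\iota(x;\Lambda\mid W)+\iota(x';\Lambda'\mid W).$$

**(F4)** Let $(T,S)$ and $V$ be independent given $W$, and let $N\succeq\mathbf I$. Then

$$I(T;S+V+z\mid W)\le I(T;S+N^{1/2}z\mid W)+\mathsf h(V+N^{1/2}z\mid W)-\mathsf h(V+z\mid W).$$

To see this, add independent noise $v\sim\mathcal N(0,N-\mathbf I)$ to the output. Its entropy given $W$ does not decrease. Its entropy given $(T,W)$ increases by

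$$I(v;S+V+z+v\mid T,W)\le I(v;V+z+v\mid W),$$

and the right side is the entropy difference in (F4). Finally, remove $V$ by data processing.

We also use the de Bruijn and I-MMSE identities [18], [19]. Let $U=x+z$ and $J=\operatorname{Cov}(\mathbb E[z\mid U,W])$. Then $J=\mathbf I-\mathbb E\operatorname{Cov}(x\mid U,W)$, and

$$\frac{d}{dt}\,\mathsf h\big(x+(\mathbf I+t\Delta)^{1/2}z\mid W\big)\Big|_{t=0}=\tfrac12\operatorname{tr}(J\Delta), \tag{3}$$

$$\frac d{ds}\,\iota(x;s\mathbf I\mid W)=\tfrac12\operatorname{tr}\mathbb E\operatorname{Cov}(x\mid\sqrt s\,x+z,W). \tag{4}$$

### B. Effective Noise of a Sum

Let $(S_i,W_i)$ be finitely many independent pairs with $S_i\in\mathbb R^a$. Put $V=\sum_iS_i$ and $W=(W_i)_i$. For a family $\mathcal G$ of $G$ indices, define

$$\Gamma(s)=\frac sG\sum_{i\in\mathcal G}\mathbb E\operatorname{Cov}(S_i\mid\sqrt s\,S_i+z,W_i)\preceq\mathbf I,\qquad w(s)=\frac1s+\frac sG .$$

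**Lemma 1.** The matrix $J=\operatorname{Cov}(\mathbb E[z\mid V+z,W])$ is invertible, and $\Gamma(s)\preceq w(s)J^{-1}$ for all $s\ge1$.

*Proof:* Fix $\xi\in\mathbb R^a$ and let $\phi=\xi^{\mathsf T}\mathbb E[z\mid V+z,W]$. Then

$$\mathbb E\phi=0,\qquad\mathbb E\phi^2=\xi^{\mathsf T}J\xi,\qquad\mathbb E[\phi z]=J\xi=:v .$$

Since $\mathbb E[\phi\,(V+z)]=\xi$, we have $\phi\ne0$ whenever $\xi\ne0$. Hence $J\succ0$.

Let $\sigma^2=1/s$ and write $z=\sigma z_1+\sqrt{1-\sigma^2}\,z_2$. Put

$$\phi_0=\mathbb E[\phi\mid z_1],\qquad\phi_i=\mathbb E[\phi\mid S_i,W_i,z_1].$$

Given $z_1$, the differences $\phi_i-\phi_0$ are independent and centered. They are therefore orthogonal to each other and to all functions of $z_1$. Also $\mathbb E[\phi(\phi_i-\phi_0)]=\mathbb E(\phi_i-\phi_0)^2$. Bessel's inequality gives

$$\sum_i\mathbb E(\phi_i-\phi_0)^2\le\mathbb E\phi^2 .$$

The Hermite expansion of $\mathbb E[\phi\mid z]$ has no constant term, and its linear term is $v^{\mathsf T}z$. Conditioning on $z_1$ multiplies the degree-$j$ term by $\sigma^j$. Thus $\mathbb E(\phi_0-\sigma v^{\mathsf T}z_1)^2\le\sigma^4\,\mathbb E\phi^2$, and

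$$\frac1G\sum_{i\in\mathcal G}\mathbb E(\phi_i-\sigma v^{\mathsf T}z_1)^2\le\Big(\sigma^4+\frac1G\Big)\xi^{\mathsf T}J\xi .$$

By independence, $\phi_i$ is a function of $(S_i+\sigma z_1,W_i)$. So $v^{\mathsf T}(S_i+\sigma z_1)-\phi_i$ is an estimator of $v^{\mathsf T}S_i$ from this pair, with the error just bounded. It follows that $J\Gamma(s)J\preceq w(s)J$, which proves the lemma. ∎

**Lemma 2.** Let $\mathcal G_1,\dots,\mathcal G_r$ be families of sizes $G_j\ge1$, and put $P_j=(aG_j)^{-1}\sum_{i\in\mathcal G_j}\mathbb E\|S_i\|^2$. For each $\theta\in(0,1]$ there is a matrix $N\succeq\mathbf I$ such that

$$\mathsf h(V+N^{1/2}z\mid W)-\mathsf h(V+z\mid W)\le r\theta a \tag{5}$$

and, for every $j$,

$$\frac1{G_j}\sum_{i\in\mathcal G_j}\iota(S_i;G_jN^{-1}\mid W_i)\le a\Big(\log(1+P_j)+2\log\frac1\theta+10\Big). \tag{6}$$

*Proof:* Let $w_j$ be the weight $w$ of family $j$, and define

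$$g_j(N,s)=\frac1{aG_j}\sum_{i\in\mathcal G_j}\iota(S_i;sN^{-1}\mid W_i),\qquad F_j(N)=\int_1^{G_j}w_j(s)\,g_j(N,s)\,\frac{ds}s .$$

Choose $N\succeq\mathbf I$ to minimize

$$\Psi(N)=\mathsf h(V+N^{1/2}z\mid W)+\theta a\sum_j\frac{F_j(N)}{1+F_j(N)} .$$

A minimizer exists because $\Psi$ is continuous and is at least $\frac12\log\det(2\pi eN)$. The comparison $\Psi(N)\le\Psi(\mathbf I)$ gives (5).

Define $J$ and $\Gamma_j$ for the whitened summands $N^{-1/2}S_i$. For any $\Delta\succeq0$, the derivative of $\Psi$ along $N^{1/2}(\mathbf I+t\Delta)N^{1/2}$ is nonnegative at $t=0$. By (3), the entropy term has derivative $\frac12\operatorname{tr}(J\Delta)$, and $a\,g_j(\cdot,s)$ has derivative $-\frac12\operatorname{tr}(\Gamma_j(s)\Delta)$. These derivatives are bounded, so we may differentiate under the integral.

Keep one family and drop its index. We obtain

$$J\succeq\beta\int_1^Gw(s)\Gamma(s)\frac{ds}s,\qquad\beta=\frac\theta{(1+F(N))^2}\le1 .$$

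Let $u$ be a unit eigenvector of $J$ with eigenvalue $\alpha$, and let $\mu(s)=u^{\mathsf T}\Gamma(s)u$. The last display and Lemma 1 give

$$\int_1^Gw\mu\,\frac{ds}s\le\frac\alpha\beta,\qquad\mu\le\min\Big\{1,\frac w\alpha\Big\}.$$

We now bound $\int_1^G\mu\,ds/s$. The set where $w\ge\alpha/\beta$ contributes at most $1$. On $[1,\sqrt G]$ we have $1/s\le w\le2/s$, so the rest of that interval contributes at most

$$\int_{\beta/\alpha}^\infty\min\Big\{1,\frac2{\alpha s}\Big\}\frac{ds}s=1+\log\frac2\beta .$$

The substitution $s\mapsto G/s$ gives the same bound on $[\sqrt G,G]$. The total is at most $3+2\log(2/\beta)$, which involves neither $\alpha$ nor $G$.

Put $x=g(N,G)$. Summing over an eigenbasis of $J$ and using (4), we get

$$x\le g(N,1)+\tfrac32+\log(2/\beta).$$

Here $g(N,1)\le\frac12\log(1+P)$ by (F1) and Jensen's inequality. Also $F(N)\le2x$, because $\int_1^Gw\,ds/s\le2$. Therefore

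$$x\le\tfrac12\log(1+P)+\tfrac32+\log(2/\theta)+2\log(1+2x).$$

Since $2\log(1+2x)\le(x+5)/2$ for $x\ge0$, inequality (6) follows. ∎

### C. From Effective Noise to Resource Shares

Let $0\preceq\Phi_l\preceq\mathbf I$ and $\kappa\ge0$. Define

$$\Lambda_l(h)=H(h)^{\mathsf T}\Phi_lH(h),\qquad A=\kappa\mathbf I+\sum_l\Lambda_l,\qquad A_{m,\nu}=A-(1-\nu)\Lambda_m,$$

where $\nu\in(0,1]$. Assume that $\det A\not\equiv0$. Since $\nu A\preceq A_{m,\nu}\preceq A$, wherever $A(h)$ is invertible we have

$$\chi_{m,\nu}(h):=\frac1d\log\frac{\det A(h)}{\det A_{m,\nu}(h)}\in\Big[0,\log\frac1\nu\Big].$$

**Lemma 3.** Let $\mathcal B$ be the closed ball of radius $b+1$ about $0$ in $\mathbb R^p$. Let $h^*$ maximize $\det A$ on $\mathcal B$, and put $\tau_m=\frac1d\operatorname{tr}\big(A(h^*)^{-1}\Lambda_m(h^*)\big)$. Then $\tau\in\mathcal A$, and the following hold.

(i) For all $m$, $\nu$ and $t>0$, we have $\chi_{m,\nu}\le\tau_m\log(1/\nu)+t$ on $\mathcal B$, except on a set of volume at most $4pe^{-t/2}\operatorname{vol}\mathcal B$.

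(ii) Let Assumption 1 hold and let $\kappa=1/K$. For each $\varepsilon>0$ there are $b$ and $C$ such that w.h.p., simultaneously for all $n$, $(\Phi_l)$, $m$ and $\nu$,

$$\frac1K\sum_{k\in\mathcal K_m}\chi_{m,\nu}(h_k)\le(\tau_m+\varepsilon)\log\frac1\nu+C .$$

*Proof:* We have $\tau\in\mathcal A$ because $\sum_l\Lambda_l\preceq A$. The eigenvalues $x$ of $A^{-1/2}\Lambda_mA^{-1/2}$ lie in $[0,1]$, where convexity gives $-\log(1-(1-\nu)x)\le x\log(1/\nu)$. Hence $\chi_{m,\nu}(h^*)\le\tau_m\log(1/\nu)$.

Put $u=\frac1d\log\det A_{m,\nu}$ and $u^*=\max_{\mathcal B}u$. By the choice of $h^*$,

$$\chi_{m,\nu}(h)\le\tau_m\log(1/\nu)+u^*-u(h),\qquad h\in\mathcal B. \tag{7}$$

The Brudnyi–Ganzburg inequality [20] states that a real polynomial $F$ of degree at most $q$ satisfies

$$\sup_{\mathcal B}|F|\le\Big(\frac{4p\operatorname{vol}\mathcal B}{\operatorname{vol}\omega}\Big)^q\sup_\omega|F|$$

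for every measurable $\omega\subseteq\mathcal B$ of positive volume. Apply it to $F=\det A_{m,\nu}$, with $q=2d$ and $\omega_t=\{h\in\mathcal B:u(h)\le u^*-t\}$. This gives $\operatorname{vol}\omega_t\le4pe^{-t/2}\operatorname{vol}\mathcal B$, and (i) follows from (7).

For (ii), we must rule out that $\omega_t$ concentrates on the device states. Let $r=K^{-1/(2p)}$. We claim that, for large $K$,

$$\|h_0\|\le b,\quad\|h_1-h_0\|\le r\quad\Longrightarrow\quad u^*-u(h_0)\le4p\,\big(u^*-u(h_1)+2\big). \tag{8}$$

Let $v$ be a unit vector in the direction of $h_1-h_0$. Extend the polynomial $\zeta\mapsto F(h_0+\zeta v)$ to complex $\zeta$, and put $\psi(s)=\frac1d\log\max_{|\zeta|\le s}|F(h_0+\zeta v)|$. We have three estimates.

- By Bernstein's inequality, a polynomial of degree at most $q$ is bounded on the unit disc by $(1+\sqrt2)^q$ times its maximum modulus on $[-1,1]$. So $\psi(1)\le u^*+2$.
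- By definition, $\psi(r)\ge u(h_1)$.
- For $|\zeta|\le K^{-2}$, the matrix $A_{m,\nu}$ changes in norm by at most $M(2b+1)K^{-2}\le\kappa$. Since $A_{m,\nu}(h_0)\succeq\kappa\mathbf I$, we get $\psi(K^{-2})\le u(h_0)+\log2$.

Hadamard's three-circles theorem gives $\psi(r)\le\frac1{4p}\psi(K^{-2})+(1-\frac1{4p})\psi(1)$, and (8) follows.

Choose $b$ so that each $f_m$ has mass at most $\varepsilon/4$ outside radius $b$. Choose $t$ so that each $f_m$ has mass at most $\varepsilon/4$ on every set of volume at most $4pe^{-t/2}\operatorname{vol}\mathcal B$.

Tile $\mathbb R^p$ by cubes of diameter $r$. Only $O(\sqrt K)$ cubes meet the ball of radius $b$, and these lie in $\mathcal B$. By Cauchy–Schwarz, their empirical frequencies in a cell differ from their probabilities by $O(K^{-1/4})$ in expected $\ell_1$ distance. So w.h.p., in every cell, this distance is at most $\varepsilon/4$, and at most $\varepsilon K/2$ states lie outside radius $b$. This event does not involve $n$, $(\Phi_l)$ or $\nu$.

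On this event, all but $\varepsilon K$ states of cell $m$ have norm at most $b$ and lie in a cube that is not contained in $\omega_t$. For these states, use (7) and (8). For the others, use $\chi_{m,\nu}\le\log(1/\nu)$. ∎

### D. Discussion on Scope

The results concern one uplink round without feedback inside the round. They bound the aggregation errors that enter the gap of [4], rather than the final training loss.

The required $K$ grows with the numbers of antennas and fading blocks, and as the cross links weaken. We have not optimized it, and in Appendix B it is very large. There is no conflict with [9], where the number of fading states grows at fixed $K$.

The floor in (2) must depend on $P$, because it holds for all $P$ at a given $K$. We do not determine its optimal dependence on $P$.

## V. Conclusions

With many devices per cell, no form of coding or receiver cooperation supports vanishing aggregation error at a larger load than time division does. For single-antenna cells, time division is also optimal in distortion at the critical load, and it is within one bit of the capacity region for exact sums. Above the threshold, interference management can change the height of the error floor but cannot remove it. The best height, and the effect of feedback, remain open.

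## Appendix A: Proof of Theorem 1

*Part (a).* Give cell $m$ exclusive use of $\rho_mn$ channel uses, and let BS $m$ keep $N_t$ of its antennas. A device whose direct channel matrices all have least singular value at least $\sigma$ inverts its channel, so that it delivers $\sigma\sqrt{P/\rho_m}\,s_k$. This meets the power constraint. The other devices stay silent. After rescaling at the BS,

$$E_m=\#\{\text{silent devices of cell }m\}+\frac{\rho_m}{\sigma^2P}. \tag{9}$$

The channel matrices are almost surely invertible. With $\sigma=K^{-1/4}$, both terms are therefore $o(K)$ in probability.

*Part (b).* Work on the event of Lemma 3(ii), and on the event that $K^{-1}\sum_k\|h_k\|^2\le C$. Both hold w.h.p. Put $\ell=\log(2+P)$. The constant $C$ may change from line to line.

*1) Effective noise.* Fix $m$ and let $G_m=\lfloor\nu_mK\rfloor$. If $G_m\ge1$, split $\mathcal K_m$ into $G_m$ parts with sizes between $K/(2G_m)$ and $2K/G_m$. Draw one device uniformly and independently from each part, and call this random set $\mathcal S$. If $G_m=0$, let $\mathcal S=\emptyset$.

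Apply Lemma 2 with $a=d'$ and $\theta=1$ to the following families:

- the signals $H(h_k)x_k$ for $k\notin\mathcal K_m$;
- if $G_m\ge1$, the signals of the sampled devices, with their identities as side information.

Call the resulting matrix $N_m$. Doing this for every $m$, define $\Lambda_m$, $A$ and $\tau$ as in Lemma 3, with $\Phi_m=N_m^{-1}$ and $\kappa=1/K$.

For a matrix function $\Lambda(\cdot)$, write

$$\bar\iota_m(\Lambda)=\frac1K\sum_{k\in\mathcal K_m}\iota\big(x_k;\Lambda(h_k)\big).$$

Each device of cell $m$ is sampled with probability between $G_m/(2K)$ and $2G_m/K$. Every family therefore has average power at most $CP$, and (6) gives

$$\bar\iota_m(G_m\Lambda_m)\le Cd\ell,\qquad\bar\iota_m(K\Lambda_l)\le Cd\ell\quad(l\ne m).$$

By (F1) and Jensen's inequality, $\bar\iota_m(\mathbf I+\Lambda_m)\le Cd\ell$ as well. Since $\nu_mK\le G_m+1$, subadditivity yields

$$\bar\iota_m(KA_{m,\nu_m})\le Cd\ell .$$

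*2) Upper bound on the information per device.* By monotonicity, (F2) and Lemma 3(ii),

$$\bar\iota_m(K\Lambda_m)\le\bar\iota_m(KA)\le\frac d2(\tau_m+\varepsilon)\log\frac1{\nu_m}+Cd\ell. \tag{10}$$

*3) Lower bound on the information per device.* We claim that

$$\bar\iota_m(K\Lambda_m)\ge\frac{D_m}2\Big(\log\frac1{\nu_m}-3\Big)-2d'. \tag{11}$$

This is trivial if $\nu_m>1/2$, so assume $\nu_m\le1/2$. There are $K'=K-G_m\ge(1-\nu_m)K$ unsampled devices in cell $m$. Let $T$ be the sum of their data and $S$ the sum of their received signals.

The triangle inequality gives $\mathbb E\|\hat t_m-T\|^2\le4\nu_mKD_m$. Given $\mathcal S$, the vector $T$ has law $\mathcal N(0,K'\mathbf I)$. The Gaussian entropy bound, followed by (F4) and (5), gives

$$\frac{D_m}2\log\frac1{8\nu_m}\le I(T;y\mid\mathcal S)\le I(T;S+N_m^{1/2}z\mid\mathcal S)+2d'. \tag{12}$$

Fix $\mathcal S$. The vector $S+N_m^{1/2}z$ is a degraded version of the separate observations

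$$o_k=H(h_k)x_k+(N_m/K)^{1/2}z_k,\qquad k\in\mathcal K_m\setminus\mathcal S .$$

Given these observations, the $s_k$ remain independent. The entropy power inequality [21] states that independent vectors $X_1,\dots,X_{K'}$ satisfy

$$\mathsf h\Big(\frac1{\sqrt{K'}}\sum_kX_k\Big)\ge\frac1{K'}\sum_k\mathsf h(X_k).$$

Apply it to the conditional laws of the $s_k$. Since $T/\sqrt{K'}$ and $s_k$ have the same unconditional law,

$$I\big(T;(o_k)_k\big)\le\frac1{K'}\sum_{k\in\mathcal K_m\setminus\mathcal S}I(s_k;o_k)\le\frac{\bar\iota_m(K\Lambda_m)}{1-\nu_m}.$$

Insert this in (12). As $\nu\log(1/\nu)+\log8<3$ on $(0,1]$, we obtain (11).

*4) Conclusion.* Inequalities (10) and (11) give (1). Inequality (1) remains true when $\nu_m$ is replaced by $\nu=\max_l\nu_l$, since its left side either decreases or is nonpositive. Summing over $m$, with $\rho=\sum_m\rho_m$, gives

$$(\rho-1-M\varepsilon)\log(1/\nu)\le C(\rho+M\ell).$$

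This implies (2). ∎

## Appendix B: Information Delivered by a Few Devices

Theorems 2 and 3 cannot afford the term $Cd\ell$ in (10). It accounts for discrete signals, which may survive at several BSs. We remove it by showing that such signals cannot stay aligned when the direct gain varies slightly from device to device.

**Proposition 1.** Let Assumption 2 hold. Let the data be Gaussian with all $\rho_m\le1$, or uniform on finite abelian groups. Fix $P$, $\varepsilon>0$ and an integer $\bar q\ge1$. Then w.h.p., for every $n$ and all encoders, there is $\tau\in\mathcal A$ with the following property. For every $m$ and every $1\le q\le\bar q$, some set $\mathcal T\subset\mathcal K_m$ of $q$ devices satisfies

$$I\Big(\sum_{k\in\mathcal T}s_k;\ y_m\ \Big|\sum_{k\in\mathcal K_m\setminus\mathcal T}s_k\Big)\le n\big(\mathsf c(\tau_m,q\gamma_m)+\varepsilon\big). \tag{13}$$

*Proof:* Here $d=2n$. Put $\theta=\varepsilon/8$ and $\gamma_m'=\gamma_m+\varepsilon/(4\bar q)$. Choose a closed ball $\mathcal B_m\subset\mathcal O_m$ on which no coordinate vanishes and $P|h^{(m)}|^2\le\gamma'_m$. Let $\mathcal B_m^\circ$ be the concentric ball of half the radius.

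Let $\lambda$ be a large integer, and set

$$c_0=0,\qquad c_j=\lambda^{-j}\quad(1\le j\le\lambda),\qquad G=2\lambda^{2\lambda+1},\qquad\delta=G^{-1/2}.$$

Constants $C$ may depend on $M,P,\bar q,\theta$ and the balls. They do not depend on $\lambda$, $K$, $n$ or the code.

*1) Random groups.* In each cell, form $G$ disjoint pools of $\lfloor K/G\rfloor$ devices according to their indices. W.h.p., every $\delta$-ball centered in $\mathcal B_m$ contains at least $(\lambda+1)\bar q$ states from each pool of cell $m$. This follows from the law of large numbers applied to a finite $\delta/2$-net. It is the only event that we need.

For each pool of cell $m$, independently draw a label $(h,q)$ uniformly from $\mathcal B_m^\circ\times\{1,\dots,\bar q\}$. Let $h^{[j]}$ be $h$ with its $m$-th coordinate multiplied by $1+c_j$. For large $\lambda$, all $h^{[j]}$ lie in $\mathcal B_m$.

Taking the lowest available indices, select disjoint sets $\mathcal T_0,\dots,\mathcal T_\lambda$ of $q$ devices from the pool, with the states in $\mathcal T_j$ within $\delta$ of $h^{[j]}$. Call their union the *group* of the pool. Let $w$ be the sum of its data and $S^l$ its total signal at BS $l$.

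For each BS $l$, apply Lemma 2 to the $MG$ signals $S^l$ as one family. The side information of a group is its label together with $w$. Call the resulting matrix $N_l$. The average power is at most $C\lambda^2$, so the right side of (6) is at most $Cd\log\lambda$.

Put $\Lambda_l(h)=H_l(h)^{\mathsf T}N_l^{-1}H_l(h)$. Define $\tau$ by Lemma 3, with $\kappa=0$ and a ball $\mathcal B$ that contains every $\mathcal B_m$.

Now fix $m$ and $q$. By Markov's inequality, at least half of the pairs (pool of cell $m$, point $h\in\mathcal B_m^\circ$) satisfy

$$\sum_l\iota(S^l;GN_l^{-1}\mid w)\le Cd\log\lambda. \tag{14}$$

By Lemma 3(i), at least three quarters of the points $h\in\mathcal B_m^\circ$ satisfy

$$\chi_{m,1/\sqrt\lambda}(h)\le\tau_m\log\sqrt\lambda+C. \tag{15}$$

Fix a pair that satisfies both. We evaluate all matrices at this $h$, and put

$$\Lambda_{-m}=\sum_{l\ne m}\Lambda_l,\qquad\Pi=(\Lambda_m^{-1}+\Lambda_{-m}^{-1})^{-1}\preceq C\,\mathbf I .$$

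*2) Little information is visible both at home and elsewhere.* Define

$$\xi_j=\sum_{k\in\mathcal T_j}x_k,\qquad X=\sum_j\xi_j,\qquad Y=\sum_jc_j\xi_j .$$

Up to errors of total variance at most $C\lambda d/G$, we have $S^m=H_m(h)(X+Y)$ and $S^l=H_l(h)X$ for $l\ne m$. By (F1), each error carries information at most $Cd\log\lambda$ at precision $GN_l^{-1}\preceq G\mathbf I$. So (14), (F3) and subadditivity give

$$\iota\big(X+Y;\tfrac G2\Lambda_m\mid w\big)+\iota\big(X;\tfrac G2\Lambda_{-m}\mid w\big)\le Cd\log\lambda .$$

A second use of (F3) gives $\iota(Y;\frac G2\Pi\mid w)\le Cd\log\lambda$.

The vector $Y$ does not involve $\mathcal T_0$, whose data mask $w$. Thus $I(Y;w)$ is zero for uniform data, and it is at most $\frac d2\log(1+\lambda)$ for Gaussian data. In both cases,

$$\iota\big(Y;\tfrac G2\Pi\big)\le Cd\log\lambda .$$

Expand the left side by the chain rule in $\xi_1,\dots,\xi_\lambda$. The $j$-th term is the information about $\xi_j$ in an observation of $\xi_j+r_j$, where $r_j=\sum_{i>j}\lambda^{j-i}\xi_i$. That observation has precision $\frac G2c_j^2\Pi\succeq\lambda\Pi$.

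Lower the precision to $\lambda\Pi$. Since $r_j$ is independent of $\xi_j$, and adding an independent vector cannot decrease entropy, the $j$-th term is at least

$$\iota(\xi_j;\lambda\Pi)-\iota(r_j;\lambda\Pi).$$

The total variance of $r_j$ is at most $Cd/\lambda^2$, so $\iota(r_j;\lambda\Pi)\le Cd/\lambda$. Hence some $j\ge1$ satisfies

$$\iota(\xi_j;\lambda\Pi)\le Cd\,\frac{\log\lambda}\lambda. \tag{16}$$

Set $\mathcal T=\mathcal T_j$ and $\xi=\xi_j$.

*3) The remaining information occupies about $\tau_md$ dimensions.* Let $\Omega=\Lambda_m^{1/2}\Lambda_{-m}^{-1}\Lambda_m^{1/2}$. Fact (F2), with $\Lambda=\lambda\Pi$ and $\Delta=\Lambda_m$, gives

$$\iota(\xi;\Lambda_m)\le\iota(\xi;\lambda\Pi)+\tfrac12\log\det(\mathbf I+\Sigma'),$$

where $\Sigma'=\Lambda_m^{1/2}\Sigma\Lambda_m^{1/2}$ satisfies

$$\operatorname{tr}\Sigma'\le q\gamma_m'd,\qquad\Sigma'\preceq(\mathbf I+\Omega)/\lambda .$$

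Let $\alpha d$ be the number of eigenvalues of $\Omega$ that exceed $\sqrt\lambda$. Summing over all eigenvalues $\omega$ of $\Omega$,

$$\chi_{m,1/\sqrt\lambda}(h)=\frac1d\sum_\omega\log\frac{1+\omega}{1+\omega/\sqrt\lambda}\ge\alpha\log\frac{\sqrt\lambda}2 .$$

By (15), $\alpha\le\tau_m+C/\log\lambda$.

Split $\mathbb R^d$ into the span of those $\alpha d$ eigenvectors and its orthogonal complement. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the trace bound on the first block and the semidefinite bound on the second. This gives

$$\frac1d\log\det(\mathbf I+\Sigma')\le\mathsf c(\alpha,q\gamma_m')+\frac2{\sqrt\lambda}.$$

The actual signal $S$ of $\mathcal T$ at BS $m$ differs from $H_m(h)\xi$ by an error of total variance at most $Cd/\lambda^2$. Apply (F3) with precisions $\frac\lambda{\lambda-1}N_m^{-1}$ and $\lambda N_m^{-1}$, and then (F1) and (F2). We get $\iota(S;N_m^{-1})\le\iota(\xi;\Lambda_m)+Cd/\lambda$.

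The function $\mathsf c$ is increasing in its first argument and uniformly continuous on compact sets. Combining the last estimates with (16),

$$\iota(S;N_m^{-1})\le n\big(\mathsf c(\tau_m,q\gamma_m')+o(1)\big), \tag{17}$$

where $o(1)\to0$ as $\lambda\to\infty$, uniformly over codes.

*4) Return to the true channel.* Keep $\mathcal T$ fixed, and let the labels be random again. A group contains a given device only if its point $h$ lies in one of $\lambda+1$ sets of volume at most $C\delta^{2M}$. So, for large $\lambda$, all groups avoid $\mathcal T$ with probability at least $1/2$.

For each value of the labels, the entropy difference in (5) at BS $m$ is nonnegative, and its mean is at most $\theta d$. We can therefore fix labels for which the groups avoid $\mathcal T$ and this difference is at most $2\theta d=n\varepsilon/2$.

Reveal to BS $m$ the data sum of every group. Also reveal the data and signals of all devices that lie outside both the groups and $\mathcal T$. This information is independent of the data and signals of $\mathcal T$, and it determines $\sum_{k\in\mathcal K_m\setminus\mathcal T}s_k$. Revealing it can only increase the left side of (13). By (F4), that side is at most

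$$\iota(S;N_m^{-1})+n\varepsilon/2 .$$

Finally, $\mathsf c(\tau_m,q\gamma_m')\le\mathsf c(\tau_m,q\gamma_m)+\varepsilon/4$. Choosing $\lambda$ so that the $o(1)$ in (17) is at most $\varepsilon/4$ completes the proof. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Theorem 2.* Achievability is (9) with $\sigma^2=\gamma_m/P$, for which no device is silent.

For the converse, apply Proposition 1 with a tolerance $\varepsilon'\le1$. Subtracting $\sum_{k\in\mathcal K_m\setminus\mathcal T}s_k$ from $\hat t_m$ gives an estimate of $\sum_{k\in\mathcal T}s_k$ with distortion $E_m$. The Gaussian entropy bound and (13) yield

$$\rho_m\log(q/E_m)\le\mathsf c(\tau_m,q\gamma_m)+\varepsilon',\qquad1\le q\le\bar q. \tag{18}$$

First take $q=\bar q$. Since $\mathsf c(\tau,\bar q\gamma)\le\tau\log\bar q+\gamma$ and $E_l\le\bar E$, every cell has $\tau_l\ge\rho_l-C/\log\bar q$. Here $C$ depends only on $M$, $\bar E$ and the $\gamma_l$. As $\sum_l\tau_l\le1=\sum_l\rho_l$, it follows that $|\tau_m-\rho_m|\le MC/\log\bar q$ for all $m$.

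The same $\tau$ serves every $q\le\bar q$. For a fixed $q$, taking $\bar q$ large and $\varepsilon'$ small in (18) therefore gives

$$E_m\ge\frac q{1+q\gamma_m/\rho_m}-\frac\varepsilon2 .$$

Choose $q$ at the outset so that the fraction is at least $\rho_m/\gamma_m-\varepsilon/2$ for all $m$. ∎

*Theorem 3.* For the inner bound, give cell $m$ a fraction $\tau_m$ of the time, and let its devices invert their direct channels to the common SNR $\gamma_m/\tau_m$. Nested lattice codes compute a finite-field sum of $K$ messages over an equal-gain complex channel at every rate below $\log^+(1/K+\mathrm{SNR})$ [5]. This gives the stated rates.

For the outer bound, use Proposition 1 with $\bar q=1$, and write $\mathcal T=\{k\}$. Given the sum of the other data of cell $m$, a decoder for the total sum is a decoder for $s_k$. If its error probability is $p_e$, Fano's inequality gives

$$(1-p_e)R_m-\frac{\log2}n\le\mathsf c(\tau_m,\gamma_m)+\varepsilon .$$

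The event in Proposition 1 covers all blocklengths at once. Letting $n\to\infty$ along a subsequence on which $\tau$ converges in $\mathcal A$ proves the bound. ∎
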